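\documentclass[jcp,amsmath,amssymb,nofootinbib,preprint]{revtex4-1}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Time-homogeneity from path entropy maximization with time-summed data: an error bound independent of the path length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Path entropy maximization produces Markov processes whose transition probabilities depend on time. The usual passage to a master equation relies on a spectral gap, which the data can make arbitrarily small. We show that no gap is needed. Consider $N$ states, $T$ steps, and arbitrary constraints, linear or not, on the time sums of the $(n+1)$-point probabilities and on the initial and final distributions. Every entropy maximizer can be generated by one time-homogeneous $n^{th}$-order Markov chain that is overridden at some steps. The expected number of these steps is bounded by a polynomial in $N^n$, independently of $T$ and of the data. For time-summed constraints, this proves a conjecture of Lee and Press\'e in a uniform form. For $n=1$ the bound survives the continuous-time limit, where it gives a master equation with constant rates up to a source of bounded time integral. The expected fraction of overridden steps is also at most $\sqrt{2N^n/T}$. For $n=1$, the resulting condition $T\gg N$ cannot be weakened and the polynomial must be at least quadratic.
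\end{abstract}

\maketitle

\section{Introduction}

A master equation makes two assertions about a stochastic process. The future depends on the past only through the present state, and the rule by which it does so is the same at all times. Filyukov and Karpov~\cite{FK} and Jaynes~\cite{Jaynes} proposed to infer dynamics by maximizing the entropy of paths subject to data. Ge \emph{et al.}~\cite{Ge} and Lee and Press\'e~\cite{LP} showed that this principle accounts for the first assertion. More generally, constraints on $(n+1)$-point probabilities give an $n^{th}$-order Markov process~\cite{LP}.

The second assertion is more delicate, because the inferred transition probabilities depend on the time left until the end of the path. For $n=1$ and linear constraints, Lee and Press\'e removed this dependence by holding the transfer matrix fixed and sending the remaining time to infinity. They conjectured that the $n^{th}$-order process also becomes time-homogeneous when the constraints act for long enough.

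If the Lagrange multipliers are finite and held fixed, this is easy: grouping $n$ successive states into a block turns the transfer tensor into a primitive matrix. In an inference problem, however, it is the data that are given. The multipliers vary with the path length $T$ and may diverge. When some transitions are rare, the relaxation time of the transfer matrix may be comparable to $T$ or far longer. The Perron-Frobenius limit then need not describe the inferred process.

Related work does not cover this situation. Monthus~\cite{Monthus} starts from a stationary chain. The conditional limit theorems of Csisz\'ar, Cover and Choi~\cite{CCC} and the driven processes of Chetrite and Touchette~\cite{CT} concern the long-time limit of a fixed problem. Long-time estimates for Schr\"odinger bridges, such as those of Ref.~\cite{CCG}, rest on hypotheses about the reference dynamics. Exact time-homogeneity at finite $T$ is exceptional~\cite{CGPT}.

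Here we allow any constraints on the time sums of the $(n+1)$-point probabilities of an $N$-state system and on its initial and final distributions. We add up, over the whole path, the expected distance between the inferred transition probabilities and a single constant set of them. We call this sum the defect. We show that 1) the defect per step is small as soon as $T\gg N^n$; 2) the total defect is bounded by a polynomial in $N^n$, whatever $T$ and the data may be; 3) for $n=1$ this bound passes to continuous time; 4) for $n=1$ the threshold in the first result is optimal, and the defect can be of order $N^2$.

The second result is the main one. It comes from a finite-time form of the Perron-Frobenius theorem that holds for every nonnegative matrix. We know of no earlier bound on the defect that depends only on the number of states.

\section{The time-homogeneity defect: definitions and notations}

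Let $N\ge2$ and $T\ge 1$, and let $P$ be a probability distribution on paths $(i_{1-n},\dots,i_T)$. For $0\le t\le T$ the block $X_t=(i_{t-n+1},\dots,i_t)$ takes
\[
M=N^n
\]
values. From now on a ``state'' is a block. We write $p(x;t)=P(X_t=x)$ and $p(x,y;t)=P(X_t=x,X_{t+1}=y)$. The expected numbers of transitions and visits are
\begin{equation}
c(x,y)=\sum_{t=0}^{T-1}p(x,y;t),\qquad c(x)=\sum_y c(x,y).
\end{equation}

The \emph{data} of $P$ are the vector $\sigma(P)$ of all $c(x,y)$, $p(x;0)$ and $p(x;T)$. They determine the time sums of all $k$-point probabilities with $k\le n+1$. A \emph{maximizer} is any $P$ that maximizes $H=-\sum P\log P$ under the constraint that $\sigma(P)$ lie in a given set. The set is arbitrary, so nonlinear equations and inequalities are allowed. Some restriction on the type of data is unavoidable, since time-resolved constraints could simply prescribe a time-dependent rule.

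The natural constant transition matrix is $K(x,y)=c(x,y)/c(x)$, with rows chosen arbitrarily when $c(x)=0$. The \emph{defect} is
\begin{equation}
\Delta=\sum_x\Delta_x,\qquad
\Delta_x=\sum_{t=0}^{T-1}\sum_y\big|p(x,y;t)-p(x;t)K(x,y)\big|\le 2c(x).
\label{defect}
\end{equation}
It bounds the total violation of the master equation:
\begin{equation}
\sum_{t=0}^{T-1}\sum_y\Big|p(y;t+1)-\sum_xp(x;t)K(x,y)\Big|\le\Delta .
\end{equation}
If $P$ is Markov, we can couple its next step optimally with a step drawn from $K$. Thus $P$ is generated by running the chain $K$ and overriding it at $\Delta/2$ steps on average.

We say that $P$ has \emph{product form} if, for a nonnegative matrix $G$ and nonnegative vectors $f,h$,
\begin{equation}
P(X_0,\dots,X_T)=f(X_0)\,G(X_0,X_1)\cdots G(X_{T-1},X_T)\,h(X_T).
\label{product}
\end{equation}
Every maximizer $P$ is a limit of such distributions. Indeed, by strict concavity $P$ is the unique entropy maximizer with data $\sigma(P)$. Let $P_\beta$ maximize $H(P')-\beta|\sigma(P')-\sigma(P)|^2$ over all $P'$. Since $-p\log p$ has infinite slope at zero, $P_\beta$ is positive on all paths $(i_{1-n},\dots,i_T)$, and the stationarity condition gives Eq.~(\ref{product}). Moreover
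\[
H(P_\beta)-\beta|\sigma(P_\beta)-\sigma(P)|^2\ge H(P).
\]
Every limit point as $\beta\to\infty$ therefore has data $\sigma(P)$ and entropy at least $H(P)$, so it equals $P$.

The Markov property is preserved under limits, and each $\Delta_x$ is continuous in $P$ (where $c(x)=0$, use $\Delta_x\le2c(x)$). It is therefore enough to bound the defect of Eq.~(\ref{product}) uniformly in $G$, $f$ and $h$.

\section{Derivation of time-homogeneity for frequently visited states}

We begin with a short argument that controls every state in which the system spends a fixed fraction of its time.

Let $X$ and $X'$ be independent paths with distribution (\ref{product}). For $0\le t,t'<T$, let $E_{t,t'}$ be the event that $X_t=X'_{t'}$ while $X_{t+k}\ne X'_{t'+k}$ for all $1\le k\le T-\max(t,t')$. This is a last meeting at the lag $t'-t$. Such events are disjoint for a given lag, and there are $2T-1$ lags. Hence $\sum_{t,t'}\Pr(E_{t,t'})<2T$.

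Suppose that $X_t=X'_{t'}=x$ and that $E_{t,t'}$ does not occur. Exchange the segments of the two paths between this meeting and the next one at the same lag. This operation is an involution. It preserves the endpoints and the combined list of transitions, so it preserves probability. It also interchanges $X_{t+1}$ and $X'_{t'+1}$. Only last meetings can therefore distinguish these two variables, and
\[
\sum_y\big|p(x,y;t)\,p(x;t')-p(x;t)\,p(x,y;t')\big|\le 2\Pr(E_{t,t'},\,X_t=x).
\]
Sum over $t'$ using the triangle inequality, and then over $t$ and $x$. The result is $\sum_xc(x)\Delta_x\le4T$. Since $\Delta_x\le2c(x)$, we also have $\sum_x\Delta_x^2\le8T$. With the Cauchy-Schwarz inequality, this proves the following.

\begin{theorem}\label{frequent}
Every maximizer, and every distribution of product form on $M$ states, satisfies
\begin{equation}
\sum_x\frac{c(x)}{T}\,\Delta_x\le4,\qquad \Delta\le\sqrt{8MT}.
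\end{equation}
\end{theorem}

Exchanging paths where they meet is the device of Karlin and McGregor~\cite{KM}. A similar exchange underlies van den Berg's uniqueness criterion for Gibbs measures~\cite{vdB}. Theorem~\ref{frequent} gives a bound independent of $T$ only for states that are occupied a fixed fraction of the time. Short-lived intermediates are not of this kind, although they may account for most of the jumps. The next three sections treat all states.

\section{Derivation of a renewal estimate without a spectral gap}

Let $Q$ be an irreducible stochastic matrix on at most $M$ states, where $M\ge2$, and let $x$ be one of them. In this section we show that
\begin{equation}
\sum_{r\ge1}\sum_y|g_r(y)|\le66M^4,\qquad
g_r(y)=Q(x,y)\big[Q^{r-1}(y,x)-Q^r(x,x)\big].
\label{renewal}
\end{equation}
The chain may be periodic or arbitrarily slow.

Start the chain $X$ at $x$, and let $\ell\ge1$ be its first return time. We call $(X_0,\dots,X_\ell)$ an \emph{excursion}. The main step is the inequality
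\begin{equation}
\E|1-z^\ell|\le33M^2\,|1-\E z^\ell|\qquad(|z|=1).
\label{sector}
\end{equation}

Fix $z$ and put $\eta=1/(2M)$. Let $\phi(y)$ be the expectation, starting from $y$, of $z$ raised to the hitting time of $x$. In particular $\phi(x)=1$. Call an excursion \emph{good} if $|1-z^t\phi(X_t)|\le\eta$ for all $0\le t\le\ell$, and \emph{bad} otherwise. For $1\le t\le\ell$, the quantity $z^t\phi(X_t)$ is the conditional expectation of $z^\ell$ given the path up to time $t$. Doob's maximal inequality gives
\begin{equation}
\Pr(\mathrm{bad})\le\eta^{-2}\,\E|1-z^\ell|^2=8M^2\,\mathrm{Re}\,(1-\E z^\ell).
\label{doob}
\end{equation}

We claim that $\mathrm{Im}\,z^\ell$ cannot be positive for one good excursion and negative for another. Suppose it were, and let their lengths be $\ell'<\ell$. Multiplication by $z^{\ell'}$ and multiplication by $z^{-\ell}$ are then nontrivial rotations in the same direction. Each moves points by at most $\eta$. Consider
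\[
\Omega=\{z^t:0\le t<\ell+\ell'\}.
\]
The first rotation maps $z^t$ into $\Omega$ if $t<\ell$, and the second does so if $t\ge\ell$. Hence every point of the unit circle is within $\eta$ of $\Omega$.

Every point of $\Omega$ is in turn within $\eta$ of some $z^t$ with $0\le t\le\ell$. Along the longer excursion, $z^t$ is within $\eta$ of $\overline{\phi(X_t)}$. The circle is thus covered by at most $M$ discs of radius $3\eta<1$. Each covers an arc of length at most $2\arcsin(3\eta)\le3\pi\eta$. The total is at most $3\pi/2$, which is impossible. This proves the claim.

On a good excursion $|1-z^\ell|\le 1/4$, so $|1-z^\ell|\le2|\mathrm{Im}\,z^\ell|$. The claim gives
\[
\E|1-z^\ell|\le2\,\big|\E[\mathrm{Im}\,z^\ell;\mathrm{good}]\big|+2\Pr(\mathrm{bad})
\le2\,|\mathrm{Im}\,\E z^\ell|+4\Pr(\mathrm{bad}).
\]
Together with Eq.~(\ref{doob}), this proves Eq.~(\ref{sector}).

Decomposing at the first return to $x$, we find for $|z|<1$
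\[
\sum_{r\ge1}g_r(y)z^r=\frac{\E\big[(z^\ell-1)\,(\mathbf 1_{X_1=y}-Q(x,y))\big]}{1-\E z^\ell}.
\]
This function is rational. By Eq.~(\ref{sector}) it is bounded by $33M^2$ at all but finitely many points of the unit circle, so it has no pole there. The Hankel matrix $(g_{i+j+1}(y))_{i,j\ge0}$ therefore has operator norm at most $33M^2$.

Because $g_r(y)$ is a fixed row vector times $Q^{r-1}$ times a fixed column vector, this Hankel matrix has rank at most $M$. Its trace norm is thus at most $33M^3$. The trace norm bounds the sum of absolute values along any diagonal, and two adjacent diagonals contain all the $g_r(y)$. Summing over $y$ gives Eq.~(\ref{renewal}).

The passage from the unit circle to the sum of coefficients is due to Boyd and Doyle~\cite{BD}. Equation~(\ref{sector}) is in the spirit of the restrictions that the number of states places on the eigenvalues of a stochastic matrix~\cite{DD}.

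\section{Comparison of paths of different lengths}
\label{compare}

To apply Eq.~(\ref{renewal}) to paths with both ends fixed, we need to know that slightly shorter paths do not have much greater total weight. Here we prove this for paths that visit a suitably chosen state.

Let $G$ be a nonnegative matrix on at most $M$ states. The \emph{weight} of a path is the product of the entries of $G$ along it. A \emph{loop} is a closed path of positive length and positive weight. If $x$ lies on a loop, its \emph{class} consists of the states on loops through $x$.

The restriction of $G$ to a class is irreducible. Its Perron-Frobenius eigenvalue $\rho$ and right eigenvector $\psi$ define the \emph{Perron chain}
\begin{equation}
Q(x,y)=\frac{G(x,y)\psi(y)}{\rho\,\psi(x)},
\label{perron}
\end{equation}
whose stationary distribution we call $\pi$. A loop of length $r$ and weight $w$ has probability $w\rho^{-r}$ in this chain. If $G$ has a loop, its spectral radius $\lambda$ is the largest $\rho$ of any class. An \emph{anchor} is a state $a$ in a class with $\rho=\lambda$ such that $\pi(a)\ge1/M$. At least one exists.

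For the rest of this section we normalize $\lambda=1$ and fix an anchor $a$ and endpoints $u,v$. We assume $T\ge600M^{10}$ and put
\begin{equation}
R=\lfloor T/(600M^{10})\rfloor ,\qquad\text{so that}\quad\lceil T/R\rceil\le1200M^{10}.
\label{R}
\end{equation}
Let $U_r=G^r(a,a)$. Let $Z^b_\ell$ be the total weight of the paths of length $\ell$ from $u$ to $v$ that visit the state $b$, with $Z^b_\ell=0$ for $\ell<0$.

We use two operations on paths. \emph{Inserting} a loop at the first visit to $a$ gives
\begin{equation}
U_r\,Z^a_\ell\le Z^a_{\ell+r}.
\label{insert}
\end{equation}
For \emph{deleting} a loop, take a path that visits $b$. Color each time by the current state and by whether $b$ has been visited up to and including that time. There are at most $2M$ colors. If times $t$ and $t+r$ have the same color, deleting the loop between them leaves a path that still visits $b$. Also $G^r(y,y)\le1$ for every $y$, because $\lambda=1$. So for fixed $t$ and $r$, the paths of length $\ell$ in which these two times have the same color have total weight at most $Z^b_{\ell-r}$.

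Next we need two properties of $U_r$. First, \emph{among any $2M$ distinct times there are two, $t<t'$, with $U_{t'-t}\ge1/(2M)$}. To see this, let $Y$ count how many of these times the stationary Perron chain spends at $a$. Then $\E Y=2M\pi(a)\ge2$. If the statement failed, we would have $\E Y^2<2\E Y\le(\E Y)^2$, which is impossible. In particular, we can fix an integer $d$ with
\begin{equation}
1\le d<2M,\qquad U_d\ge1/(2M).
\end{equation}

Second, for positive multiples $r,s$ of $d$,
\begin{equation}
|U_{r+s}-U_r|\le2M^3s/r .
\label{smooth}
\end{equation}
To prove this, run two independent chains with matrix $Q^d$ from $(a,a)$. By Kac's recurrence formula~\cite{Kac}, their first simultaneous return to $a$ takes mean time at most $\pi(a)^{-2}\le M^2$. Condition on the first chain being at $a$ after one step. The mean is then at most $2M^3$. After $m+1$ steps the chains are at $a$ with probabilities $U_{md}$ and $U_{(m+1)d}$. After a simultaneous return they have the same distribution. Markov's inequality therefore gives $|U_{(m+1)d}-U_{md}|\le2M^3/(m+1)$, and Eq.~(\ref{smooth}) follows by summation.

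Now let $s$ be a positive multiple of $d$, put $S=8M^4s$, and let $\ell\ge4M^2S$. In a path of length $\ell$ that visits $a$, at least $2M$ of the times $0,S,\dots,(4M^2-1)S$ have the same color. Two of those differ by an $r$ with $U_r\ge1/(2M)$. Since $r$ is a multiple of $S$, Eq.~(\ref{smooth}) gives $U_{r+s}\ge1/(4M)$.

By deletion and Eq.~(\ref{insert}), each such pair of times accounts for weight at most $Z^a_{\ell-r}\le4MZ^a_{\ell+s}$. There are at most $8M^4$ pairs. Taking $\ell=T-s$, we obtain
\begin{equation}
Z^a_{T-s}\le32M^5Z^a_T\qquad\Big(d\mid s,\quad0\le s\le\frac{T}{33M^6}\Big).
\label{harnack}
\end{equation}

Finally we extend this to states that communicate quickly with the anchor. Let $x\ne a$ lie in the class of $a$. A \emph{round trip} is a run of the Perron chain from $x$ until it has visited $a$ and come back to $x$. If $\epsilon$ is the probability that an excursion from $x$ visits $a$, Wald's identity shows that a round trip has mean duration
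\begin{equation}
\tau=\frac1{\pi(x)\epsilon}.
\label{tau}
\end{equation}
We say that $x$ is \emph{tied} to $a$ if $x=a$, or if $x\ne a$ lies in the class of $a$ and $\tau\le M^2R$.

Suppose that $x\ne a$ is tied to $a$, and put $L=2dM^2R$. Perform round trips until their total duration $\Theta$ is a multiple of $d$. A random walk on the integers modulo $d$ returns to zero in mean time at most $d$. Hence $\E\Theta\le d\tau\le L/2$, and $\Pr(\Theta\le L)\ge1/2$.

Insert this random loop into a path at its first visit to $x$. The new path visits $a$. Since $\Theta$ is a stopping time, the loop and the old path can be recovered from the new one. Thus $\sum_\theta\Pr(\Theta=\theta)Z^x_{\ell-\theta}\le Z^a_\ell$ for every $\ell$, and consequently
\begin{equation}
\sum_{L<s\le4ML,\ d\mid s}Z^x_{\ell-s}\le2\sum_{0<s\le4ML,\ d\mid s}Z^a_{\ell-s}.
\label{average}
\end{equation}

Let $\ell\ge4ML$, and let $S$ be any multiple of $d$ in $(L,2L]$. In a path that visits $x$, two of the times $0,S,\dots,2MS$ have the same color. Deletion gives $Z^x_\ell\le2M\sum_{k=1}^{2M}Z^x_{\ell-kS}$. Average over the $L/d$ choices of $S$ and use Eq.~(\ref{average}):
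\[
Z^x_\ell\le\frac{4M^2d}{L}\sum_{L<s\le4ML,\ d\mid s}Z^x_{\ell-s}
\le32M^3\max_{0<s\le4ML,\ d\mid s}Z^a_{\ell-s}.
\]
Since $R+4ML\le17M^4R\le T/(33M^6)$, we may take $\ell=T-r$ with $0\le r\le R$ and $d\mid r$, and apply Eq.~(\ref{harnack}). We conclude that, whenever $x$ is tied to $a$,
\begin{equation}
Z^x_{T-r}\le1024M^8Z^a_T\qquad(d\mid r,\quad0\le r\le R).
\label{tied}
\end{equation}
For $x=a$ this follows directly from Eq.~(\ref{harnack}).

Counting arguments that compare different time horizons, with factors depending only on the number of states, have been used in reinforcement learning~\cite{LWY,ZJD}. Those estimates bound the probability of reaching a state within a longer time by that within a shorter time. Equations~(\ref{harnack}) and (\ref{tied}) go in the other direction and hold at an exact final time.

\section{General derivation of the time-homogeneous $n^{th}$-order process}

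We now bound the defect independently of $T$. Fix a nonnegative $M\times M$ matrix $G$ and a state $x$. For a set $\mathcal A$ of paths of length $T$ from $u$ to $v$, write $w(\mathcal A)$ for its total weight. For a probability vector $\kappa$, define
\begin{equation}
D(\mathcal A)=\sum_{t=0}^{T-1}\sum_y\big|w(\mathcal A,\,X_t=x,\,X_{t+1}=y)-\kappa(y)\,w(\mathcal A,\,X_t=x)\big| .
\label{D}
\end{equation}
This is subadditive over disjoint unions, and $D/w$ is unchanged when $G$ is multiplied by a positive constant. Since $D\le2Tw$ for every $\kappa$, we may assume $T\ge600M^{10}$. We proceed in three steps: 1) we choose $\kappa$; 2) we estimate the loops at $x$; 3) we pass from loops to whole paths.

\emph{Step 1.} We remove anchors one at a time. Let $V_1$ be the set of all states. Given $V_i\ni x$, let $G_i$ be $G$ with the rows and columns outside $V_i$ set to zero. If $x$ lies on no loop of $G_i$, we stop. Otherwise we choose an anchor $a_i$ of $G_i$. If $x$ is tied to $a_i$, we stop. If it is not, we continue with $V_{i+1}=V_i\setminus\{a_i\}$. The procedure stops at some index $j\le M$.

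Whenever $x$ lies on a loop of $G_i$, let $\rho_i$ and $Q_i$ be the eigenvalue and the Perron chain of its class. The $\rho_i$ are nonincreasing, and $\rho_i$ is at most the spectral radius $\lambda_i$ of $G_i$. Let $j'$ be the last index at which $x$ lies on a loop, and set
\begin{equation}
\kappa(y)=Q_{j'}(x,y).
\end{equation}
If $x$ lies on no loop of $G$, take any $\kappa$. This choice does not involve $u$ or $v$.

\emph{Step 2.} For $i\le j$ and $\lambda>0$, define
\begin{equation}
\Gamma_i(\lambda)=2+\sum_{r=1}^R\lambda^{-r}\sum_y\big|G_i(x,y)G_i^{r-1}(y,x)-\kappa(y)G_i^r(x,x)\big| .
\label{Gamma}
\end{equation}
If $x$ lies on no loop of $G_i$, this equals 2. Otherwise we claim that
\begin{equation}
\Gamma_i(\lambda)\le68M^4\qquad(\lambda\ge\rho_i).
\label{Gammabound}
\end{equation}
Put $B_i=\sum_{r=0}^RQ_i^r(x,x)$. By Eq.~(\ref{renewal}),
\begin{equation}
\Gamma_i(\lambda)\le2+66M^4+B_i\sum_y|Q_i(x,y)-\kappa(y)| .
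\label{split}
\end{equation}

For $l<j'$, let $\epsilon_l$ be the probability under $Q_l$ that an excursion from $x$ visits $a_l$. An excursion that avoids $a_l$ is at least as probable under $Q_{l+1}$ as under $Q_l$, because $\rho_{l+1}\le\rho_l$. Hence
\begin{equation}
\sum_y|Q_l(x,y)-Q_{l+1}(x,y)|\le2\epsilon_l .
\label{rows}
\end{equation}
If $a_l$ is outside the class of $x$, then $\epsilon_l=0$ and $Q_{l+1}=Q_l$.

Suppose instead that $a_l$ is in that class. Since $x$ is not tied to it, a round trip has mean duration $\tau>M^2R$. Let $q$ be the probability of reaching $x$ from $a_l$ within $R$ steps. In the stationary chain, an excursion from $x$ through $a_l$ ends at any given time with probability $\pi(x)\epsilon_l=1/\tau$. If the chain is at $a_l$ at time zero and reaches $x$ within $R$ steps, such an excursion ends at one of the times $1,\dots,R$. Therefore $\pi(a_l)q\le R/\tau$, which gives $q\le1/M$.

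Now $B_l$ is the expected number of visits to $x$ up to time $R$. The visits made before reaching $a_l$ contribute at most $1/\epsilon_l$. They also contribute at most $B_{l+1}$, by the comparison of excursions above. The later visits contribute at most $qB_l$. So in both cases
\[
B_l\le(1-1/M)^{-1}\min(B_{l+1},\,1/\epsilon_l).
\]
Iterating gives $B_i\epsilon_l\le(1-1/M)^{-M}\le4$ for $i\le l<j'$. By Eq.~(\ref{rows}), the last term of Eq.~(\ref{split}) is at most $8M$. This proves Eq.~(\ref{Gammabound}).

\emph{Step 3.} We first prove an inequality valid for any nonnegative matrix of any size and any integer $d\ge1$. Let $\Gamma$ be the expression (\ref{Gamma}) for that matrix with $\lambda=1$. Then
\begin{equation}
D(\text{all paths})\le d\,\lceil T/R\rceil\;\Gamma\max_{0\le r\le R,\ d\mid r}Z^x_{T-r}.
\label{cut}
\end{equation}

Divide time into $\lceil T/R\rceil$ intervals, the one containing $t$ ending at $e(t)=\min\{T,R(\lfloor t/R\rfloor+1)\}$. If $X_t=x$, let $r\ge0$ be the largest multiple of $d$ with $t+r\le e(t)$ and $X_{t+r}=x$. For fixed $t$ and $r$, the loop between $t$ and $t+r$ is unrestricted, and its weight factors out. For $r\ge1$ it also determines $X_{t+1}$. The contribution to Eq.~(\ref{D}) is then at most the $r^{th}$ term of $\Gamma$ times the weight of the paths left after deleting the loop. For $r=0$ the same holds with the factor 2.

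In the shortened path, $t$ is the last visit to $x$ up to time $e(t)-r$ within its residue class modulo $d$. For fixed $r$, a given shortened path therefore arises from at most one $t$ in each interval and residue class. It has length $T-r$ and visits $x$. This proves Eq.~(\ref{cut}).

We now partition the paths from $u$ to $v$. For $i<j$, let $\mathcal A_i$ consist of those that stay in $V_i$ and visit $a_i$. Let $\mathcal A_j$ consist of all those that stay in $V_j$.

For $i<j$, divide $G_i$ by $\lambda_i$ and take the $d$ that Sec.~\ref{compare} associates with $a_i$. Enlarge each state by a flag recording whether $a_i$ has been visited. Then $\mathcal A_i$ is the set of all paths between two enlarged states. Apply Eq.~(\ref{cut}) to both copies of $x$ and add the results. The next flag is determined by the current flag and the next state, so $\kappa$ defines a probability vector for each copy.

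The loops at the two copies are those of $G_i$ and of $G_{i+1}$. The corresponding values of $\Gamma$ are $\Gamma_i(\lambda_i)$ and $\Gamma_{i+1}(\lambda_i)$, both at most $68M^4$. All shortened paths still visit $a_i$, so Eq.~(\ref{harnack}) gives
\[
D(\mathcal A_i)\le2\cdot2M\cdot1200M^{10}\cdot68M^4\cdot32M^5\;w(\mathcal A_i).
\]

If $x$ lies on no loop of $G_j$, a path of positive weight in $\mathcal A_j$ visits $x$ at most once, and $D(\mathcal A_j)\le2w(\mathcal A_j)$. Otherwise $x$ is tied to $a_j$. Applying Eqs.~(\ref{cut}) and (\ref{tied}) to $G_j/\lambda_j$ gives
\[
D(\mathcal A_j)\le2M\cdot1200M^{10}\cdot68M^4\cdot1024M^8\;w(\mathcal A_j).
\]
Summing over the partition, we arrive at a finite-time form of the Perron-Frobenius theorem.

\begin{theorem}\label{PF}
Let $G$ be any nonnegative $M\times M$ matrix, with $M\ge2$, and let $T\ge1$. For each state $x$ there is a probability vector $\kappa$, depending only on $G$, $T$ and $x$, such that for all $u,v$
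\[
\sum_{t=0}^{T-1}G^t(u,x)\sum_y\big|G(x,y)G^{T-t-1}(y,v)-\kappa(y)G^{T-t}(x,v)\big|
\le2\cdot10^8M^{23}\,G^T(u,v).
\]
If $x$ lies on a loop, $\kappa$ can be taken to be row $x$ of the Perron chain (\ref{perron}) of an irreducible principal submatrix of $G$.
\end{theorem}

Multiply by $f(u)h(v)$ and sum over $u$ and $v$. For the distribution (\ref{product}) this gives
\[
\sum_{t,y}|p(x,y;t)-p(x;t)\kappa(y)|\le2\cdot10^8M^{23}.
\]
By the triangle inequality, the same bound holds for $c(x)\sum_y|K(x,y)-\kappa(y)|$. Replacing $\kappa$ by $K(x,\cdot)$ therefore at most doubles it. Summing over $x$ gives the main result.

\begin{theorem}\label{main}
Let $P$ maximize the path entropy under arbitrary constraints on the time sums of the $(n+1)$-point probabilities and on the distributions of the first and last blocks. Then, with $M=N^n$ and for every $T$,
\begin{equation}
\Delta\le4\cdot10^8M^{24}.
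\end{equation}
The same bound holds for every distribution of product form on $M\ge2$ states.
\end{theorem}

Lee and Press\'e noted that their limit treats the two directions of time differently. Reversing time preserves the product form, so Theorem~\ref{main} applies equally to the backward transition probabilities.

\section{Derivation of the continuous-time master equation}

Because Theorem~\ref{main} does not involve the number of steps, we can let the time step tend to zero.

Take $n=1$ and a real duration $T>0$. Entropy is now measured relative to a time-homogeneous jump process. Lagrange multipliers for the occupation times, the jump counts and the two end distributions assign to a path the weight
\begin{equation}
f(X_0)\,\exp\Big(\int_0^TG(X_t,X_t)\,dt\Big)\prod_{\text{jumps }x\to y}G(x,y)\;h(X_T).
\label{cont}
\end{equation}
Here $G$ may be any real matrix with nonnegative off-diagonal entries. The nonnegative vectors $f,h$ are normalized by $f^\dagger e^{TG}h=1$. The occupation probabilities and, for $x\ne y$, the fluxes are
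\begin{align*}
p(x;t)&=[f^\dagger e^{tG}](x)\,[e^{(T-t)G}h](x),\\
J(x,y;t)&=[f^\dagger e^{tG}](x)\,G(x,y)\,[e^{(T-t)G}h](y).
\end{align*}
States with zero occupation time carry no flux and can be ignored. For the others, define constant rates and defects by
\[
W(x,y)=\frac{\int_0^TJ(x,y;t)\,dt}{\int_0^Tp(x;t)\,dt},\qquad
\Delta_x=\int_0^T\sum_{y\ne x}\big|J(x,y;t)-p(x;t)W(x,y)\big|\,dt ,
\]
and put $W(x,x)=-\sum_{y\ne x}W(x,y)$.

For large $m$ the matrix $I+(T/m)G$ is nonnegative. Consider the normalized distribution (\ref{product}) with this matrix and $m$ steps. As $m\to\infty$, its occupation probabilities converge uniformly to $p$. Its off-diagonal two-point probabilities, multiplied by $m/T$, converge uniformly to $J$. Hence $(m/T)K(x,y)\to W(x,y)$ for $x\ne y$, and the off-diagonal terms of Eq.~(\ref{defect}) form Riemann sums converging to $\Delta_x$.

We can thus pass to the limit in Theorems~\ref{frequent} and~\ref{main}. Since $\dot p(y;t)=\sum_{x\ne y}[J(x,y;t)-J(y,x;t)]$, we obtain the following.

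\begin{theorem}
Every process of the form (\ref{cont}) on $N\ge2$ states, of any duration $T$, satisfies
\[
\sum_x\Delta_x\le4\cdot10^8N^{24},\qquad\sum_x\Delta_x\,\frac1T\int_0^Tp(x;t)\,dt\le4 .
\]
It obeys the master equation with constant rates $W$ up to a source of bounded time integral:
\begin{equation}
\int_0^T\sum_y\Big|\dot p(y;t)-\sum_xp(x;t)W(x,y)\Big|\,dt\le8\cdot10^8N^{24}.
\end{equation}
\end{theorem}

For fixed $N$, the error in the fluxes relative to the total flux is therefore at most a constant divided by the expected number of jumps. This holds however widely the rates are spread.

\section{Data that force a large defect}

Here we give two examples with $n=1$ that limit how far these bounds can be improved.

For the first, let $T$ be even. Take states $0,1,\dots,T$ and extra states $k'$ for $0\le k<T/2$, so that $N=3T/2+1$. Constrain all transition counts to vanish except those of $k\to k+1$, $k\to k'$ and $k'\to k+1$. Require the path to start at $0$ and to end at $T$ or $T/2$ with probability $1/2$ each.

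A path ending at $T$ takes no detour through a primed state, and a path ending at $T/2$ takes every detour. Only one distribution meets the constraints. A state $k$ with $1\le k<T/2$ is visited at time $k$ by the first path and at time $2k$ by the second, with different successors. Thus $\Delta_k=1$ and $\Delta\ge T/2-1$.

For the second example, let $Y$ be a random walk with transition matrix $Q$ proportional, in each row, to symmetric edge weights. The graph consists of a line $0,1,\dots,m$ with unit weights and traps $b_1,\dots,b_m$, so $N=2m+1$. Trap $b_k$ has a self-loop. It is joined to $0$ if $k$ is odd and to $m$ if $k$ is even. Start at $Y_0=b_1$.

We can choose the remaining weights and times $0=t_1<\dots<t_m$ so that $\Pr(Y_{t_k}=b_k)>0.9$ for every $k$. Add the traps in order. Attach $b_{k+1}$ so weakly that the earlier inequalities persist, whatever its self-loop may be. Choose $t_{k+1}>t_k$ so that it has been reached by then with probability above $0.95$. Finally, make its self-loop heavy enough that $\Pr(Y_{t_{k+1}}=b_{k+1})>0.9$.

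Put $T=t_m$ and $X_t=Y_{T-t}$. The distribution $P$ of $X$ has product form. Any $P'$ with the same data has the same expectation of $\log P$, so Gibbs' inequality gives $H(P')\le H(P)$. Thus $P$ is a maximizer.

Fix $1\le x\le m$. Let $\Psi(s)$ be the probability that $Y_s$ and $Y_{s+1}$ both lie on the side of the edge $\{x-1,x\}$ that contains $x$. With $s=T-t$,
\begin{align*}
&p(x,x-1;t)-p(x;t)Q(x,x-1)\\
&\qquad=\Pr(Y_{s-1}=x-1,\,Y_s=x)-\Pr(Y_s=x,\,Y_{s+1}=x-1)=\Psi(s)-\Psi(s-1).
\end{align*}
Now $\Psi(t_k)<0.1$ for odd $k$ and $\Psi(t_k)>0.9$ for even $k$. The absolute values of these differences therefore add up to at least $0.8(m-1)$. Their signed sum is $c(x)[K(x,x-1)-Q(x,x-1)]$, and its absolute value is at most 1. Hence $\Delta_x\ge0.8(m-1)-1$. In summary, we have shown the following.

\begin{theorem}
Let $n=1$. For every even $T$ there is a maximizer with $N=3T/2+1$ and $\Delta\ge T/2-1$. For every $m\ge2$ there are a path length $T$ and a maximizer with $N=2m+1$ and $\Delta\ge m(0.8m-1.8)$.
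\end{theorem}

\section{Discussion}

The Markov property of an entropy maximizer follows from the type of data alone~\cite{Ge,LP}. We have shown that the same is true of time-homogeneity, up to a bounded expected number of steps. If the data are sums over time, together with initial and final conditions, no assumption of ergodicity, aperiodicity or separation of time scales is needed. The Perron-Frobenius formula for the transition probabilities also survives, once the states that cannot be visited and left quickly enough have been removed as in Step 1.

The defect weights each state by its occupation probability. A bound on it does not force transitions that occur only a few times to have constant rates. Nor does it force the distribution of the entire path to be close to that of a homogeneous chain. A single prescribed escape, for example, must take place before the path ends.

We have not determined the optimal polynomial. For $n=1$ the largest possible defect lies between constant multiples of $N^2$ and $N^{24}$, and Theorem~\ref{frequent} is the numerically useful bound for paths of moderate length. Finding the true exponent, and deciding whether the threshold $T\gg N^n$ is optimal for large $n$, remain open.

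\end{document}
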